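# The Exact Price of Full Cooperation in One Round: Correlated Sources over Nondegenerate Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two arbitrarily correlated sources $S,T$ are sent over a discrete memoryless broadcast channel whose receivers help each other, in one round, over a pair of noisy links. We ask how good the links must be for the system to match a single receiver that sees both outputs. This is a two-way, source–channel form of Cover's relay problem. We give a single-letter necessary and sufficient condition for all finite sources and all discrete memoryless links, provided that the channel is strictly positive and satisfies a rank condition. Almost every channel with at least $3|\mathcal X|-2$ letters in each output alphabet qualifies. For these channels the smallest sum of the normalized link capacities is $1+C_{\rm W}(S;T)/H(S,T)$, where $C_{\rm W}$ is Wyner's common information, and separate source and channel coding attains it. The converse rests on a localization theorem for capacity-achieving codes.

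## I. Introduction

Since the work of Cover, El Gamal and Salehi [1], it has been known that correlated sources may call for joint source–channel coding. For the discrete memoryless broadcast channel (DM-BC), Han and Costa [2] gave a sufficient condition, later corrected by Kramer and Nair [3], and an example in which separation fails. Necessary conditions have been harder to obtain. Khezeli and Chen [4] improved the earlier outer bounds and showed that separation is optimal for sources that are independent given their common part.

Cooperation between receivers was studied for independent messages by Dabora and Servetto [5], and more recently by Farsani and Yu [6]. Bahrami, Razeghi, Monemizadeh and Hodtani [7] brought the two subjects together. They considered correlated sources, noisy cooperative links and one round of cooperation, and derived a sufficient condition from Han–Costa coding and estimate-and-forward relaying. They left necessity open.

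Converses are difficult here even with one source and one link. For that case Cover [8] asked for the smallest link capacity at which the destination does as well as if it saw the relay's output. Wu, Barnes and Özgür [9] answered this for Gaussian channels. Liu [10] and El Gamal, Gohari and Nair [11] answered it for discrete channels with conditionally independent outputs, in Cover's setting and for a generic class, respectively. These are the results closest to ours. In all of them one terminal decodes the whole codeword. With two sources, each receiver decodes only a part of it, and the encoder may choose how the parts overlap.

In this paper we solve Cover's problem for the model of [7], for arbitrary sources and links, on a class of channels that we call nondegenerate. The answer depends on the channel only through two conditional entropies. It depends on the sources only through the variables that make them conditionally independent. The main step is a structural theorem for codes that approach the capacity of the joint channel. Whatever a receiver decodes is essentially a function of the outputs on an almost deterministic set of times, and its incoming link must pay the full Slepian–Wolf rate on that set.

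The proof uses several known tools:

- the output statistics of good codes [14];
- the pinning lemma [15], [16];
- reverse hypercontractivity [17], which Liu and Özgür [18] applied to relay converses;
- the less noisy order [19];
- Marton's coupling inequality [20].

Section II contains the definitions and Section III the main results. Theorems 1 and 2 are proved in Sections IV and V, and Section VI concludes.

## II. Preliminaries and Definitions

*Notation:* All alphabets are finite, logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. For $A\subseteq[n]=\{1,\dots,n\}$ we write $Y_A=(Y_i)_{i\in A}$. If $A$ is random, conditioning on $Y_A$ includes conditioning on $A$. A *random subset of density $a$* contains each element with probability $a$, independently of the other elements and of everything else. The source pair $(S,T)$ is memoryless, with $H(S,T)>0$.

*Definition 1:* A DM-BC with cooperating receivers consists of a memoryless channel $p(y,z|x)$ and two discrete memoryless links, all three with independent noise. Receiver 1 observes $Y$ and receiver 2 observes $Z$. The link from receiver 2 to receiver 1 has capacity $C_{21}$, and the opposite link has capacity $C_{12}$.

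Put $C=\max_{p(x)}I(X;Y,Z)$. Let $p^*$ be a maximizer and let $q(y,z)$ be its output law. Single-letter quantities such as $H(Z|Y)$ are evaluated under $p^*$.

*Definition 2:* An $(m,n)$ one-round code has an encoder $\mathcal S^m\times\mathcal T^m\to\mathcal X^n$, relay functions and two decoders. As in [7], the link input of each receiver at time $i$ is a function of its own broadcast outputs before time $i$. Let $J_k$ be the sequence of link outputs at receiver $k$. Receiver 1 estimates $S^m$ from $(Y^n,J_1)$, and receiver 2 estimates $T^m$ from $(Z^n,J_2)$.

*Definition 3:* Let $\kappa^*$ be the supremum of $\lim m/n$ over sequences of one-round codes whose block error probability tends to zero. Fano's inequality gives $\kappa^*\le C/H(S,T)$, which is the ratio available to one receiver that sees both outputs. The links *attain full cooperation* if $\kappa^*=C/H(S,T)$.

The sources are admissible in the sense of [7] if $\kappa^*>1$, and are not if $\kappa^*<1$.

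*Definition 4:* For $v\in\mathbb R^{\mathcal X}$ put
$$\ell_v(y,z)=\sum_x v(x)\,p(y,z|x)\big/q(y,z).$$
The channel is *nondegenerate* if each alphabet has at least two letters, every $p(y,z|x)$ is positive, and the following hold.

- (N1) If $z\ne z'$ and $\ell_v(\cdot,z)=\ell_{v'}(\cdot,z')$, then $v=v'$ is a multiple of $p^*$.
- (N2) If $y\ne y'$ and $\ell_v(y,\cdot)=\ell_{v'}(y',\cdot)$, then $v=v'$ is a multiple of $p^*$.

Since $\ell_{p^*}\equiv1$, these conditions say that finitely many matrices have the largest rank open to them, namely $2|\mathcal X|-1$.

## III. Main Results

**Theorem 1.** *Let the channel be nondegenerate. The links attain full cooperation for $(S,T)$ if and only if there is a random variable $W$, with $S\to W\to T$ and $|\mathcal W|\le|\mathcal S||\mathcal T|+2$, such that*
$$C_{21}\ \ge\ \Big(1-\frac{H(T|W)}{H(S,T)}\Big)H(Z|Y),\tag{1}$$
$$C_{12}\ \ge\ \Big(1-\frac{H(S|W)}{H(S,T)}\Big)H(Y|Z).\tag{2}$$
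*When these conditions hold, separate source and channel coding attains full cooperation.*

*Proof:* See Section IV.

Wyner's common information [12] is $C_{\rm W}(S;T)=\min I(S,T;W)$, taken over $S\to W\to T$. For any such $W$ we have $H(S|W)+H(T|W)=H(S,T)-I(S,T;W)$. This gives the following.

**Corollary 1.** *On a nondegenerate channel, the minimum of*
$$\frac{C_{21}}{H(Z|Y)}+\frac{C_{12}}{H(Y|Z)}$$
*over links that attain full cooperation is $1+C_{\rm W}(S;T)/H(S,T)$.*

The converse part of Theorem 1 comes from the next theorem.

**Theorem 2 (localization).** *Let the channel be nondegenerate. For a sequence of blocklengths $n$, let $(Y^n,Z^n)$ be the output for an input $X^n$. Let $M$ and $J$ be finite random variables with*
$$M\to X^n\to(Y^n,Z^n),\qquad (M,X^n,Y^n)\to Z^n\to J,$$
$$D(P_{Y^nZ^n}\|q^n)=o(n),\qquad H(M|Y^n,J)=o(n).\tag{3}$$
*Then for every $\epsilon>0$ there are, along a subsequence, sets $F=F(X^n)\subseteq[n]$ with*
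$$H(F)=o(n),\tag{4}$$
$$H(M|F,Y_F,Z_F)\le\epsilon n+o(n),\tag{5}$$
$$H(Z|Y)\,\mathbb E|F|\le I(J;Z^n)+\epsilon n+o(n).\tag{6}$$
*The same holds with $Y$ and $Z$ interchanged.*

*Proof:* See Section V.

Nondegeneracy is typical once the output alphabets are moderately large.

**Proposition 1.**

*(a) If $|\mathcal X|\ge2$ and $|\mathcal Y|,|\mathcal Z|\ge3|\mathcal X|-2$, then Lebesgue-almost every channel is nondegenerate.*

*(b) Let $|\mathcal X|=2$ and $p(y,z|x)=p(y|x)p(z|x)>0$. Suppose that each receiver has at least three output letters, and that its letters have pairwise distinct likelihood ratios. Then the channel is nondegenerate.*

*Proof:* By symmetry it suffices to treat (N1). Suppose that it fails for $z,z',v,v'$. Then the matrix $\Lambda=v\,p^{*\top}-p^*v'^{\top}$ is nonzero, and
$$p(y,z|\cdot)^{\top}\Lambda\;p(y,z'|\cdot)=0\quad\text{for all }y.\tag{7}$$

(a) Put $k=|\mathcal X|$, and let $p^*$ range over all input laws. The matrices $\Lambda$ of this form with unit norm make up a semialgebraic set of dimension at most $(k-1)+(2k-1)-1=3k-3$. For a fixed $\Lambda$, (7) consists of $|\mathcal Y|$ nontrivial equations in disjoint sets of variables. Hence the positive arrays satisfying (7) for some such $\Lambda$ form a set of codimension at least $|\mathcal Y|-(3k-3)\ge1$. This set is invariant under rescaling the entries that belong to any one $x$. It therefore meets the stochastic arrays in a null set.

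(b) Put $b=p(z|\cdot)$ and $b'=p(z'|\cdot)$, and multiply vectors entrywise. By (7), the binary quadratic form
$$w\mapsto\langle vb,w\rangle\langle p^*b',w\rangle-\langle p^*b,w\rangle\langle v'b',w\rangle$$
vanishes in the directions $w=p(y|\cdot)$. There are at least three of these, so it vanishes identically. Since $C>0$, the law $p^*$ has full support, and so $p^*b$ and $p^*b'$ are not proportional. Unique factorization gives $v=\lambda p^*$ and then $v'=\lambda p^*$, a contradiction. ∎

Part (b) covers antipodal signalling over two independent Gaussian channels when each output is quantized into three or more intervals. We now list some special cases and comment on the hypotheses.

1) *One source.* If $T$ is constant, the condition is $C_{21}\ge H(Z|Y)$. This answers Cover's question for nondegenerate channels, whether or not the outputs are conditionally independent. The cut-set bound asks only for $I(X;Z|Y)$.

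2) *Independent components.* Let $S=(S_0,S_1)$ and $T=(S_0,S_2)$, where the $S_j$ are independent with entropies $R_j$ that sum to $C$. The best choice is $W=S_0$, and the conditions become
$$\frac{R_0+R_1}{C}\le\frac{C_{21}}{H(Z|Y)},\qquad \frac{R_0+R_2}{C}\le\frac{C_{12}}{H(Y|Z)}.$$

3) *Binary symmetric sources.* Let $S,T$ be fair bits that differ with probability $0.1$. Suppose that $H(Z|Y)=H(Y|Z)$ and $C_{12}=C_{21}$. Wyner's optimal $W$ [12] is symmetric in $S$ and $T$, and it gives a critical link capacity of about $0.797\,H(Z|Y)$. Independent fair bits need $0.5\,H(Z|Y)$.

4) *The channel hypothesis.* Some hypothesis is needed. The example of Han and Costa [2] reaches $H(S,T)=C$ on the deterministic Blackwell channel with no links at all. Nondegeneracy requires $|\mathcal Y|,|\mathcal Z|\ge2|\mathcal X|-1$, so channels with binary outputs are not covered.

5) *The one-round hypothesis.* For $S=T$, Theorem 1 requires $C_{21}\ge H(Z|Y)$ and $C_{12}\ge H(Y|Z)$. In a two-step conference [5], receiver 1 can decode first and then send a hash of the message at rate $I(X;Y|Z)<H(Y|Z)$. Thus the restriction to one round has a strictly positive cost for these sources on every nondegenerate channel.

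## IV. Proof of Theorem 1

### A. Encoding scheme

Let $W$ satisfy the conditions, and assume first that both link capacities are positive. Fix $\epsilon>0$. A Gray–Wyner code [13] maps $m$ source pairs to three indices of rates
$$R_0=I(S,T;W)+\epsilon,\qquad R_1=H(S|W)+\epsilon,\qquad R_2=H(T|W)+\epsilon.$$
With high probability, indices 0 and 1 determine $S^m$, and indices 0 and 2 determine $T^m$.

Index $j$ is sent in its own segment of $n_j=\lceil m(R_j+\epsilon)/C\rceil$ channel uses, with a codebook drawn i.i.d. from $p^*$. Receiver 2 randomly bins its outputs in segments 0 and 1, at rate $H(Z|Y)+\epsilon$ per symbol. Receiver 1 bins its outputs in segments 0 and 2, at rate $H(Y|Z)+\epsilon$. Each bin index is sent during the next block with a channel code for the link. Every block is padded to length
$$n=\Big\lceil\max\Big\{n_0+n_1+n_2,\ \frac{(n_0+n_1)(H(Z|Y)+2\epsilon)}{C_{21}},\ \frac{(n_0+n_2)(H(Y|Z)+2\epsilon)}{C_{12}}\Big\}\Big\rceil .$$
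We have $I(S,T;W)+H(S|W)+H(T|W)=H(S,T)$. Together with (1) and (2), this gives $n/m\le H(S,T)/C+O(\epsilon)$ for large $m$.

### B. Decoding scheme and error events

Each receiver decodes the bin index and recovers the other receiver's outputs on its two segments. It then decodes its two indices from both outputs and applies the Gray–Wyner decoder.

The link codes and the three channel codes operate below capacity. Averaged over the codebooks, the outputs are i.i.d. with law $q$, so the Slepian–Wolf steps also fail with vanishing probability [21]. Sending many source blocks makes the one extra channel block negligible. Letting $\epsilon\to0$ proves sufficiency.

If $C_{21}=0$, then (1) forces $H(S)=0$, and (2) reads $C_{12}\ge H(Y|Z)$. Segment 2 alone is then used. The case $C_{12}=0$ is symmetric.

### C. Converse

Take codes with vanishing error and $m/n\to C/H(S,T)$. Fano's inequality gives $I(X^n;Y^n,Z^n)\ge nC-o(n)$. Since $D(p(\cdot,\cdot|x)\|q)\le C$ for every $x$,
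$$I(X^n;Y^n,Z^n)+D(P_{Y^nZ^n}\|q^n)\le nC .$$
Hence the divergence is $o(n)$, as in [14].

In a one-round code $J_1$ is generated from $Z^n$ alone, and $I(J_1;Z^n)\le nC_{21}$. So Theorem 2 applies to $(M,J)=(S^m,J_1)$ and yields a set $F_1$. Applied to $(T^m,J_2)$ along a further subsequence, it yields $F_2$.

Let $\alpha_0,\alpha_1,\alpha_2$ be the expected densities of $F_1\cap F_2$, $F_1\setminus F_2$ and $F_2\setminus F_1$. Then $\alpha_0+\alpha_1+\alpha_2\le1$, and by (6),
$$(\alpha_0+\alpha_1)H(Z|Y)\le C_{21}+\epsilon+o(1),\qquad(\alpha_0+\alpha_2)H(Y|Z)\le C_{12}+\epsilon+o(1).\tag{8}$$

Put $\Omega=(F_1,F_2,Y_{F_1\cap F_2},Z_{F_1\cap F_2})$. The sets are functions of $X^n$, so the channel remains memoryless given them, and each output pair carries at most $C$ nats. By (4) and (5),
$$\begin{aligned}
I(S^m,T^m;\Omega)&\le nC\alpha_0+o(n),\\
H(S^m|\Omega)&\le nC\alpha_1+\epsilon n+o(n),\\
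H(T^m|\Omega)&\le nC\alpha_2+\epsilon n+o(n).
\end{aligned}$$

Let $L$ be uniform on $[m]$, and put $(S,T)=(S_L,T_L)$ and $W=(\Omega,S^{L-1},T^{L-1},L)$. The three left sides are at least $mI(S,T;W)$, $mH(S|W)$ and $mH(T|W)$. By the support lemma [21], these three quantities can be preserved with $|\mathcal W|\le|\mathcal S||\mathcal T|+2$.

Let $n\to\infty$ and then $\epsilon\to0$, along convergent subsequences. We obtain a variable $W$ with
$$\big(I(S,T;W),\,H(S|W),\,H(T|W)\big)\le(\alpha_0,\alpha_1,\alpha_2)\,H(S,T),\tag{9}$$
where the $\alpha_j$ satisfy (8) without error terms. The entries on the left sum to $H(S,T)+I(S;T|W)$, and those on the right sum to at most $H(S,T)$. Hence $S\to W\to T$, and (9) holds with equality. Now (8) becomes (1) and (2). ∎

## V. Proof of Theorem 2

We first show that $M$ says nothing about $X_i$ at a time $i$ when the receiver is unsure of $Z_i$. We then use reverse hypercontractivity twice, to remove the dependence of these times on $Y^n$ and on the noise in $Z^n$. The remaining times form the set $F$.

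Throughout, $c$ and $K$ denote positive constants that depend only on the channel and may change from line to line. Every conditional law of $Y_i$ given other outputs, $M$ or $J$ is a mixture of the laws $p(\cdot|x,z)$, so its entries are at least $c$.

### A. Auxiliary lemmas

We use four facts.

- (F1) For each $z$, the laws $p(\cdot|x,z)$, $x\in\mathcal X$, are linearly independent. This is (N1) with $v'=0$.
- (F2) By positivity, updating a law of $X$ on observing one output is a bi-Lipschitz map of the simplex.
- (F3) Let $\mathcal L_z=\{\ell_v(\cdot,z):v\in\mathbb R^{\mathcal X}\}$. For $z\ne z'$, the space $\mathcal L_z\cap\mathcal L_{z'}$ consists of the constants.
- (F4) A law $\nu$ on $n$ letters can be coupled with a product law $\mu$ at expected Hamming distance at most $\sqrt{nD(\nu\|\mu)/2}$ [20]. Two sequences at expected distance $o(n)$ have entropy $o(n)$ given each other.

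**Lemma 1.** *Let $(M,X,Z)$ be arbitrary, and let $Y$ have law $p(\cdot|X,Z)$ given them. Put $e=1-\max_zP_Z(z)$. Then*
$$e\,I(M;Y)\le K\big[I(M;Z|Y)+D(P_{Y|Z}\|q_{Y|Z}|P_Z)\big]^{1/2}.$$

*Proof:* Put $\psi_m(y)=P(m|y)$ and $P'(m,y,z)=P(z)q(y|z)\psi_m(y)$. The bracket equals $D(P\|P')$. By Pinsker's inequality, it suffices to bound the left side by $K\Delta$, where $\Delta=\|P-P'\|$.

If $P(z)>0$, the function $P(m,\cdot,z)/(P(z)q(\cdot|z))$ lies in $\mathcal L_z$. Hence
$$\sum_m\operatorname{dist}(\psi_m,\mathcal L_z)\le K\Delta/P(z).$$
The two likeliest letters $z,z'$ each have probability at least $e/|\mathcal Z|$. In finite dimension, the distance to $\mathcal L_z\cap\mathcal L_{z'}$ is at most $K$ times the sum of the distances to the two subspaces. By (F3),
$$e\sum_m(\max\psi_m-\min\psi_m)\le K\Delta .$$
The sum is at least $\|P_{MY}-P_MP_Y\|$. Since $P(y)\ge c$, this norm is at least $c\,I(M;Y)$. ∎

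Fix a small $\tau\in(0,\frac12)$. Let $Q,Q_1,Q_2,\dots$ be independent and uniform on $[n]$. Let $B=\{Q_1,\dots,Q_L\}$, where $L$ is uniform on $\{0,\dots,\lceil\tau n\rceil-1\}$. These choices are independent of everything else.

**Lemma 2** (pinning [15], [16])**.** *For all $G,V$ jointly distributed with $Z^n$,*
$$I(V;Z_Q|G,Z_B,Q)\le H(V|G)/(\tau n).$$

*Proof:* By the chain rule, the terms $I(V;Z_{Q_{l+1}}|G,Z_{Q_1},\dots,Z_{Q_l},Q_1,\dots,Q_{l+1})$ sum over $l$ to at most $H(V|G)$. The left side is the average of the first $\lceil\tau n\rceil$ of them. ∎

The next lemma is a form of reverse hypercontractivity [17]. We include a proof of the version that we need.

**Lemma 3.** *Let $(U_j,V_j)$, $j\in[n]$, be independent pairs, each with all its joint probabilities at least $\beta>0$. For $\varphi$ with values in $[0,1]$,*
$$\mathbb E\log\mathbb E[\varphi(V^n)|U^n]\ \ge\ (2/\beta)\log\mathbb E\varphi(V^n).$$

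*Proof:* Put $r=2/\beta$. It suffices to prove, for all positive $\varphi$, that the left side is at least $r\log\mathbb E\varphi^{1/r}$.

Let $n=1$ and $\nu(v)\propto P_V(v)\varphi(v)^{1/r}$. Changing $V$ by a maximal coupling gives a law $P'$ with marginals $P_U$ and $\nu$, and with $\|P'-P_{UV}\|\le\|\nu-P_V\|$. Then
$$D(P'\|P_{UV})\le\|\nu-P_V\|^2/\beta\le rD(\nu\|P_V).$$
The variational formula for divergence, applied for each value of $U$, gives
$$\mathbb E\log\mathbb E[\varphi|U]\ \ge\ \mathbb E_\nu\log\varphi-rD(\nu\|P_V)=r\log\mathbb E\varphi^{1/r}.$$

For $n>1$ put $\psi(v,u)=\mathbb E[\varphi(v,V_2^n)|U_2^n=u]$. The case $n=1$ and the convexity of log-sum-exp bound the left side below by
$$r\,\mathbb E_u\log\mathbb E_v\psi^{1/r}\ \ge\ r\log\mathbb E_v\exp\big(r^{-1}\mathbb E_u\log\psi\big).$$
Now apply the induction hypothesis for each $v$. ∎

For sequences of $[0,1]$-valued random variables, write $\xi\preceq\zeta$ if
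$$\lim_{s\downarrow0}\ \limsup_{n\to\infty}\ \Pr(\xi\ge t,\ \zeta\le s)=0\quad\text{for every }t>0 .$$
This relation is transitive, and it holds whenever $\mathbb E(\xi-\zeta)^+\to0$. It has three further properties.

- (P1) $\xi\preceq\mathbb E[\xi|G]$ for every $G$. Indeed, the probability above is at most $s/t$.
- (P2) If $\xi\preceq\zeta$, $0\le d\le K$ and $\mathbb E[\zeta d]\to0$, then $\mathbb E[\xi d]\to0$. Indeed, $\mathbb E[\xi d]\le Kt+K\Pr(\xi\ge t,\zeta\le s)+\mathbb E[\zeta d]/s$.
- (P3) Suppose that the hypotheses of Lemma 3 hold given $G$, with a fixed $\beta$, and that $\varphi=\varphi(G,V^n)$. Then $\mathbb E[\varphi|G]\preceq\mathbb E[\varphi|G,U^n]$. Indeed, Markov's inequality bounds the probability by $2\log(1/t)/(\beta\log(1/s))$.

Call *$\gamma$-noise* the channel that keeps its input with probability $1-\gamma$ and otherwise outputs a uniform letter. For small $\gamma>0$,
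$$\hat p(y,z|x)=\frac{p(y,z|x)-\gamma\,p(y|x)/|\mathcal Z|}{1-\gamma}$$
is a channel with entries at least $c$. We may therefore assume that $(Y^n,\hat Z^n)$ is produced from $X^n$ by $\hat p$, and that $Z^n$ is produced from $\hat Z^n$ by $\gamma$-noise. The next lemma says that learning $\hat Z$ is worth less than seeing a few more letters of $Y$.

**Lemma 4.** *Let $\gamma$ be small enough in terms of $\tau$. Let $A,A'$ be random subsets of a fixed set $N\subseteq[n]$, with densities $a\ge a'+\tau$. If $(M,V)\to X^n\to(Y^n,\hat Z^n,Z^n)$, then for every $z^n$,*
$$I(V;\hat Z_N,Y_{A'}\,|\,M,Z^n=z^n)\le I(V;Y_A\,|\,M,Z^n=z^n).$$

*Proof:* Consider one letter, conditioned on $Z=z$, and two input laws $\pi,\pi'$. Let $D_Y$ be the divergence between the resulting laws of $Y$. By (F1) and Pinsker's inequality, $D_Y\ge c\|\pi-\pi'\|^2$.

For $\hat z\ne z$, the probability of $\hat Z=\hat z$ given $(x,y,z)$ lies in $[c\gamma,K\gamma]$. By (F2), the two laws of $\hat Z$, whether or not they are conditioned on $Y=y$, differ by at most $K\gamma\|\pi-\pi'\|$. Their entries are at least $c\gamma$, so their divergence is at most $K\gamma\|\pi-\pi'\|^2$. For small $\gamma$ this is at most $\tau D_Y$.

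Observing $\hat Z$ always, and $Y$ with probability $a'$, therefore gives divergence at most $(a'+\tau)D_Y$. Observing only $Y$, with probability $a$, gives $aD_Y$. So the second channel is less noisy than the first [19]. To finish, replace the first channel by the second one letter at a time, conditioning on the outputs at all other letters. ∎

**Lemma 5.** *Let $V\to X^n\to(Y^n,Z^n)$, and let $N\subseteq[n]$ be a function of $V$. Then*
$$\mathbb E\,D\big(P_{Y_{N^c}Z_{N^c}|V,Y_N,Z_N}\,\big\|\,q^{|N^c|}\big)\le K\,\mathbb E\,D\Big(P_{Y_{N^c}|V,Y_N,Z^n}\,\Big\|\prod_{i\notin N}q(\cdot|Z_i)\Big).$$

*Proof:* Expand both divergences by the chain rule over $i\notin N$. Let $\pi_i$ be the law of $X_i$ given $V,Y_N,Z_N$ and the earlier output pairs. The $i$th term on the left is at most $K\|\pi_i-p^*\|^2$.

On the right, dropping the later $Z_j$, $j\notin N$, from the conditioning can only decrease the expectation, by convexity. What remains of the $i$th term is at least $c\|\pi_i-p^*\|^2$, by (F1), (F2) and Pinsker's inequality. ∎

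From now on $\tau$ and $\gamma$ are fixed while $n\to\infty$. For any $G$, put
$$e_i(G)=1-\max_z\Pr(Z_i=z|G).$$

### B. The message is uninformative where the receiver is unsure

By (3), we can choose $\epsilon_n\to0$ so slowly that
$$D(P_{Y^nZ^n}\|q^n)+H(M|Y^n,J)=o(n\epsilon_n).\tag{10}$$
Let $A$ be a random subset of $[n]\setminus\{Q\}$ of density $1-\epsilon_n$. Define the bounded random variable
$$d=D\big(P_{Y_Q|Q,M,Z^n,Y_A}\,\big\|\,q(\cdot|Z_Q)\big).$$
We claim that
$$\mathbb E\big[e_Q(J,Z_B,Y^n)\,d\big]\to0.\tag{11}$$

Let $N$ be a random subset of $[n]$ of density $\epsilon_n$, and put $U=(J,Z_B,Y_{N^c})$. In this subsection, "on average" refers to $(n\epsilon_n)^{-1}\mathbb E\sum_{i\in N}$. Averaging in this way gives $(i,N^c)$ the law of $(Q,A)$.

Fix $\eta>0$ and let $N_1=\{i\in N:e_i(U)\ge\eta\}$. List the elements of $N\setminus N_1$ in increasing order, followed by those of $N_1$. This list is a function of $U$. For $i\in N$, let $U_i$ consist of $U$ and the $Y_j$ listed before $i$. Given $(M,U_i,X_i,Z_i)$, the letter $Y_i$ has law $p(\cdot|X_i,Z_i)$. So Lemma 1 applies given $U_i$. We estimate its ingredients.

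First, $J$ is independent of $Y^n$ given $Z^n$. The chain rule and (10) give
$$\mathbb E\sum_{i\in N}D\big(P_{Y_i|U_i,Z^n}\,\|\,q(\cdot|Z_i)\big)\le D(P_{Y^nZ^n}\|q^n)=o(n\epsilon_n).\tag{12}$$
By convexity, the same bound holds with $Z_i$ in place of $Z^n$ in the conditioning.

Second, let $A^0$ be a random subset of $[n]$ of density $1-\epsilon_n$. Conditioned on containing $Q$, it has the law of $A\cup\{Q\}$. By Lemma 2, the average of $I(M,Y^n;Z_i|U,Y_i)$ is therefore at most
$$\frac{I(M,Y^n;Z_Q|J,Y_{A^0},Z_B,Q)}{1-\epsilon_n}\le\frac{H(M,Y^n|J,Y_{A^0})}{(1-\epsilon_n)\tau n}\to0 .$$
The pair $(U_i,Y_i)$ determines $(U,Y_i)$ and is determined by $(U,Y^n)$. It follows that $I(M;Z_i|U_i,Y_i)\to0$ on average. It also follows, by Pinsker's inequality, that the laws of $Z_i$ given these three variables differ by $o(1)$ on average.

Adding $Y_i$ to $U$ or to $U_i$ changes each posterior probability of $Z_i$ by a bounded factor. Hence
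$$e_i(U_i)\ge c\,e_i(U)-o(1),\qquad e_i(U)\ge c\,e_i(J,Z_B,Y^n)-o(1),\tag{13}$$
where the nonnegative error terms tend to zero on average.

Lemma 1 and the first inequality in (13) now show that $e_i(U)\,I(M;Y_i|U_i=u)$, evaluated at $u=U_i$, tends to zero on average. Since $e_i(U)\ge\eta$ on $N_1$, the chain rule gives
$$I(M;Y_{N_1}|U,Y_{N\setminus N_1})=o(n\epsilon_n).$$
By (10), $H(M|U,Y_{N\setminus N_1})=o(n\epsilon_n)$. This entropy bound survives further conditioning on $Z^n$, so
$$I(M;Y_{N_1}|U,Y_{N\setminus N_1},Z^n)=o(n\epsilon_n).$$
Adding the terms of (12) with $i\in N_1$ gives
$$\mathbb E\,D\Big(P_{Y_{N_1}|M,U,Y_{N\setminus N_1},Z^n}\,\Big\|\prod_{i\in N_1}q(\cdot|Z_i)\Big)=o(n\epsilon_n).$$

Drop $Y_{N\setminus N_1}$ from the conditioning, by convexity. The divergence from a product law is at least the sum of the marginal divergences. Also $P_{Y_i|M,U,Z^n}=P_{Y_i|M,Z^n,Y_{N^c}}$. We obtain
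$$\mathbb E\big[\mathbf 1\{e_Q(J,Z_B,Y_A)\ge\eta\}\,d\big]\to0 .$$
As $\eta$ is arbitrary, the second inequality in (13) gives (11).

### C. Removing the dependence on $Y^n$

Let $\tilde Y^n$ be generated from $Z^n$ alone, by the memoryless channel $q(y|z)$. For small $\gamma$ we may factor this channel as $Z\to\hat Y\to\tilde Y$. The first step has the positive law $(q(y|z)-\gamma/|\mathcal Y|)/(1-\gamma)$, and the second step is $\gamma$-noise. Put
$$\varphi=e_Q(J,Z_B,\hat Y^n),\qquad G=(Q,Z^n,J,B),\qquad f=\mathbb E[\varphi|G].$$
Given $G$, the pairs $(\tilde Y_j,\hat Y_j)$ satisfy the hypotheses of Lemma 3. By (P3), (P1) and the concavity of $e_i$ in the posterior,
$$f\ \preceq\ \mathbb E[\varphi|G,\tilde Y^n]\ \preceq\ \mathbb E[\varphi|Q,J,Z_B,\tilde Y^n]\ \le\ e_Q(J,Z_B,\tilde Y^n).$$

The relation between the two ends of this chain depends only on the law of $(G,\tilde Y^n)$. By (3) and (F4), we can keep that law while generating $\tilde Y^n$ from $(Y^n,Z^n)$ at expected distance $o(n)$ from $Y^n$. Each of $Y^n,\tilde Y^n$ then has entropy $o(n)$ given the other.

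By Lemma 2 and Pinsker's inequality, both $e_Q(J,Z_B,\tilde Y^n)$ and $e_Q(J,Z_B,Y^n)$ are within $o(1)$, in mean, of $e_Q(J,Z_B,Y^n,\tilde Y^n)$. Thus $f\preceq e_Q(J,Z_B,Y^n)$. By (11) and (P2), $\mathbb E[fd]\to0$. We now discard this coupling, and $\hat Y^n$ is again generated from $Z^n$ alone.

Given $(Q,Z^n)$, the pair $(J,B)$ is independent of $(M,Y_A)$. Therefore
$$\mathbb E[g\,d]\to0,\qquad\text{where } g=\mathbb E[\varphi|Q,Z^n].\tag{14}$$

### D. Removing the dependence on the noise in $Z^n$

Let $A'$ be a random subset of $[n]\setminus\{Q\}$ of density $1-2\tau$, and write $\hat Z_{-Q}$ for $\hat Z_{[n]\setminus\{Q\}}$. Consider the following four laws of $X_Q$, all conditioned on $(Q,M)$:

- $\pi_0$, given also $(Z^n,Y_A)$;
- $\pi_1$, given also $Z^n$;
- $\pi_2$, given also $(Z^n,\hat Z_{-Q},Y_{A'})$;
- $\pi$, given also $(\hat Z_{-Q},Y_{A'})$.

Let $\rho$ be $p^*$ updated on $Z_Q$. By (F1), $\|\pi_0-\rho\|^2\le Kd$. Hence (14) gives $\mathbb E[g\|\pi_0-\rho\|]\to0$. Since $g$ is a function of $(Q,Z^n)$, Jensen's inequality gives $\mathbb E[g\|\pi_1-\rho\|]\to0$.

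Entropy is uniformly continuous, so $\mathbb E[g\,(H(\pi_1)-H(\pi_0))]\to0$. For large $n$, apply Lemma 4 with $V=X_i$ and $N=[n]\setminus\{i\}$, for each value $(i,z^n)$ of $(Q,Z^n)$. This gives
$$\mathbb E\big[g\,D(\pi_2\|\pi_1)\big]\le\mathbb E\big[g\,(H(\pi_1)-H(\pi_0))\big]\to0 .$$
Hence $\mathbb E[g\|\pi_2-\rho\|]\to0$.

The letters $Z_j$, $j\ne Q$, are noisy copies of the $\hat Z_j$. So $\pi_2$ is just $\pi$ updated on $Z_Q$. By (F2),
$$\mathbb E[g\,d']\to0,\qquad\text{where } d'=\|\pi-p^*\| .$$

Define
$$\hat g=\mathbb E[g|Q,\hat Z^n],\qquad \bar g=\mathbb E[g|Q,X^n].$$
Given $(Q,\hat Z^n)$, the sequence $Z^n$ is independent of $(X^n,d')$. Hence $\mathbb E[\hat g\,d']=\mathbb E[g\,d']\to0$, and $\hat g=\mathbb E[g|Q,X^n,\hat Z^n]$. Given $X^n$, the pairs $(\hat Z_j,Z_j)$ satisfy the hypotheses of Lemma 3. Thus (P3) and (P1) give
$$\bar g\preceq\hat g\preceq\bar g .$$

Pass to a subsequence along which $(\hat g,\bar g)$ converges in law to some $(\hat g_\infty,\bar g_\infty)$. By the last display, the events $\{\hat g_\infty=0\}$ and $\{\bar g_\infty=0\}$ coincide almost surely. Call their probability $p_0$.

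If $\theta_n\to0$ slowly enough, the probabilities of $\{\hat g\le\theta_n\}$, of $\{\bar g\le\theta_n\}$ and of their intersection all tend to $p_0$. Moreover,
$$\limsup_n\Pr(\theta_n<\hat g\le s)\le\Pr(0<\hat g_\infty\le s),$$
so $\mathbf 1\{\hat g>\theta_n\}\preceq\hat g$. Define
$$F=\{i:\bar g(i,X^n)\le\theta_n\},\qquad \hat F=\{i:\hat g(i,\hat Z^n)\le\theta_n\}.$$
By the choice of $\theta_n$ and (P2),
$$\mathbb E|F\triangle\hat F|=o(n),\qquad \mathbb E\big[d'\,\mathbf 1\{Q\notin\hat F\}\big]\to0.\tag{15}$$

### E. The three properties of $F$

*Proof of (4).* The set $\hat F$ is a function of $\hat Z^n$, so (15) gives $H(F|\hat Z^n)=o(n)$. Let $A^1$ be a random subset of $[n]$ of density $\frac12$, and let $A^2$ be its complement. Lemma 4, with $V=F$, $a'=0$ and no conditioning on $M$, gives $H(F|Z^n,Y_{A^k})=o(n)$ for $k=1,2$. Hence
$$H(F|Z^n)\le\sum_{k=1}^2H(F|Z^n,Y_{A^k})+I(Y_{A^1};Y_{A^2}|Z^n,A^1)=o(n),$$
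because the last term is at most $D(P_{Y^nZ^n}\|q^n)$. Now apply Lemma 5 with $V=F$ and $N=\emptyset$:
$$I(F;Y^n,Z^n)\le K\big[I(F;Y^n|Z^n)+D(P_{Y^nZ^n}\|q^n)\big]=o(n).$$
Since $H(F)\le I(F;Y^n,Z^n)+H(F|Z^n)$, (4) follows. As a consequence,
$$\mathbb E\,D(P_{Y^nZ^n|F}\|q^n)=o(n).\tag{16}$$

*Proof of (5).* Let $A''$ be a random subset of $[n]$ of density $1-2\tau$. Let $\hat q$ be the output law of $\hat p$ under $p^*$. Since $\hat F$ is a function of $\hat Z^n$, the chain rule and convexity give
$$\begin{aligned}
I(M;Y_{A''\setminus\hat F}\,|\,A'',\hat Z^n,Y_{A''\cap\hat F})
&\le\mathbb E\sum_{i\in A''\setminus\hat F}D\big(P_{Y_i|M,\hat Z^n,Y_{A''\setminus\{i\}}}\,\big\|\,\hat q(\cdot|\hat Z_i)\big)\\
&\le Kn\,\mathbb E\big[d'\,\mathbf 1\{Q\notin\hat F\}\big]=o(n).
\end{aligned}$$
The second inequality holds because the law of $Y_i$ in the sum is a Lipschitz function of $\pi$ that equals $\hat q(\cdot|\hat Z_i)$ at $\pi=p^*$.

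The hypotheses give $H(M|Y^n,Z^n)=o(n)$. Hence $H(M|\hat Z^n,Y_{A''})\le2\tau n\log|\mathcal Y|+o(n)$. By the last display, $H(M|\hat Z^n,Y_{\hat F})$ obeys the same bound.

Replacing $Y_{\hat F}$ by $Y_F$ costs $o(n)$, by (15). Replacing $\hat Z^n$ by $Z^n$ costs at most $H(\hat Z^n|Z^n)$. With $h_b$ denoting the binary entropy function, we get
$$H(M|F,Y_F,Z^n)\le n\big(2\tau\log|\mathcal Y|+h_b(\gamma)+\gamma\log|\mathcal Z|\big)+o(n).\tag{17}$$

Apply Lemma 5 with $V=(M,F)$ and $N=F$. Its left side is at least $H(M|F,Y_F,Z_F)-H(M|Y^n,Z^n)$. By (16), its right side is at most $K\,H(M|F,Y_F,Z^n)+o(n)$. The constant $K$ does not depend on $\tau$ or $\gamma$. So (17) implies (5) when $\tau$ and $\gamma$ are small enough.

*Proof of (6).* The variables $(J,B,\hat Y^n)$ are independent of $X^n$ given $Z^n$. Therefore
$$\mathbb E[\varphi\,\mathbf 1\{Q\in F\}]=\mathbb E[\bar g\,\mathbf 1\{\bar g\le\theta_n\}]\le\theta_n .$$
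Guess each $Z_i$ by its likeliest value given $(J,Z_B,\hat Y^n)$. The probability that $Q\in F$ and the guess at $Q$ is wrong is at most
$$\mathbb E\big[\varphi\,\mathbf 1\{\varphi\le\sqrt{\theta_n}\}\big]+\Pr\big(Q\in F,\ \varphi>\sqrt{\theta_n}\big)\le2\sqrt{\theta_n}.$$
Thus $H(Z_F|F,J,Z_B,\hat Y^n)=o(n)$. Since $(F,\hat Y^n)\to Z^n\to J$ and $|B|\le\tau n$,
$$H(Z_F|F,\hat Y^n)\le I(J;Z^n)+\tau n\log|\mathcal Z|+o(n).$$

By (16) and (F4), the sequence $(\hat Y^n,Z^n)$ can be coupled, at expected distance $o(n)$, with an i.i.d. sequence that is independent of $F$. So the left side equals $H(Z|\hat Y)\,\mathbb E|F|+o(n)$. Finally, $H(Z|\hat Y)\to H(Z|Y)$ as $\gamma\to0$.

Choosing first $\tau$ and then $\gamma$ small enough in terms of $\epsilon$ gives both (5) and (6). ∎

## VI. Conclusion

For nondegenerate broadcast channels with one round of receiver cooperation, we determined exactly which noisy links allow arbitrarily correlated sources to be sent at the full-cooperation ratio. At that ratio, joint source–channel coding gains nothing over Gray–Wyner coding with time division, and the cost of the correlation is measured by Wyner's common information. Three questions remain open: the value of $\kappa^*$ when the links fall short of (1) and (2), the critical links for degenerate channels such as a pair of binary symmetric channels, and the critical links when several rounds are allowed.
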